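\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cV}{{\cal V}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cO}{{\cal O}}

\title{GDSP: A Sharp Cluster Condition for Superposition on Smoothly Colored Hyper-graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical distributed storage problem (GDSP), servers are the vertices of a colored hyper-graph, and each hyper-edge must recover the file named by its color. Sahraei and Gastpar proved that superposition minimizes the total memory of a smoothly colored graph with one file per cluster, under a disjointness condition on all cluster boundaries. We extend smooth colorings to hyper-graphs by allowing each hyper-edge one vertex outside the cluster of its file, and we require a single file only of those clusters whose users reach outside. Superposition then achieves the entire memory region, provided that disjointness holds at two places on every directed cycle of clusters. Neither hypothesis can be weakened in terms of the same cluster data. Without the cycle condition, superposition loses at most a factor $e/(e-1)$ at each server, and this constant is tight as the number of clusters grows. For arbitrary colorings, we characterize by forbidden trees the connection patterns that guarantee the optimality of coding each file separately.
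\end{abstract}

\section{Introduction}

Much of the theory of distributed storage concerns a single file that must be recoverable from any sufficiently large set of servers \cite{dimakis}. Sahraei and Gastpar \cite{gdsp} introduced a more general model, the Graphical Distributed Storage Problem (GDSP). There are $N$ independent files, and a hyper-graph whose vertices are servers and whose hyper-edges are users. A user of color $c$ must decode file $A_c$ from the servers it contains. One asks how little memory suffices.

A simple strategy is \emph{superposition}: divide the files into classes, solve the problem for each class, and store the solutions side by side. The main theorem of \cite{gdsp} concerns smoothly colored graphs, in which the servers form clusters and each cluster has its own class of files. It states that superposition minimizes the total memory if each class is a single file and, at each server, all edges leading to other clusters have the same color. In particular, no server may take part in the recovery of more than two files. A second theorem of \cite{gdsp} treats two clusters, one of which may have several files. The extension to hyper-graphs is posed there as an open problem.

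In Section \ref{sec:smooth} we define smoothly colored hyper-graphs and prove our two main results about them. Both assume that a cluster has a single file whenever one of its users contacts another cluster. Theorem \ref{thm:main} shows that superposition achieves the entire memory region under a condition on the directed cycles of clusters. It contains both theorems of \cite{gdsp}, and its hypotheses are the weakest that can be stated in terms of the same cluster data. Theorem \ref{thm:gap} removes the cycle condition and shows that the worst-case loss of superposition, over any number of clusters, is exactly $e/(e-1)\approx1.582$. In Section \ref{sec:arbitrary} we allow arbitrary colorings, and determine which rules for connecting types of servers guarantee that each file can be coded separately without loss.

Overlapping boundaries arise naturally in content distribution. Suppose that clusters are ranked, say as national, regional and local, and that a user of any cluster may also contact one server of lower rank. A server may then help with many files, while the users of its own cluster seek help further down. The main theorem of \cite{gdsp} does not cover such a system. Theorem \ref{thm:main} shows that, with one file per cluster, its memory region is given by a linear program and is achieved by a separate MDS code for each file.

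\subsection{Connections with the existing literature}

To our knowledge, the two theorems of \cite{gdsp} have not been extended before. The closest later work is that of Li and Sun \cite{lisun}, who study the same model on graphs with equal memories. They characterize the graphs in which the best ratio of file size to memory size is $2$ or $3/2$, and give partial results for $4/3$. Superposition has also been studied in multilevel diversity coding. It is optimal in the symmetric case \cite{yeungzhang}, and forbidden substructures for its optimality are investigated in \cite{lww}.

Our proofs borrow several ideas. The entropy step in Proposition \ref{prop:entropy} is standard, and it has been iterated along trees for coded caching \cite{ghasemi} and for locally decodable codes \cite{sunjafar}. Proposition \ref{prop:unfold} resembles the description of such codes by matchings in \cite{katz}. Centered colorings are due to Ne\v{s}et\v{r}il and Ossona de Mendez \cite{nesetril}; we apply the notion to hyper-edges in place of vertices. Proposition \ref{prop:code} extends the saving of one transmission on a cycle in index coding \cite{baryossef}. We treat clusters with several files by fixing the values of the other files, as in \cite[Thm.~2]{gdsp}. Finally, Proposition \ref{prop:forest} uses a random order, in the spirit of the Caro--Wei bound (see \cite{alon}) and of the ranking algorithm of \cite{kvv}.

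\section{Smoothly Colored Hyper-graphs}
\label{sec:smooth}

We begin with the model. The files $A_1,\dots,A_N$ are independent and uniform over $\mathbb F_q^F$, where $q$ is an odd prime, and entropies are in base $q$. In a finite colored hyper-graph $G=(\cV,E)$, each hyper-edge $f$ is a nonempty set of vertices with a color $c(f)\in\cN=\{1,\dots,N\}$. Two hyper-edges may have the same vertices if their colors differ. Vertex $v$ stores a function $h_v$ of the files. We write $h_X=(h_v)_{v\in X}$ and $A_C=(A_c)_{c\in C}$. The assignment is \emph{valid} if
\[
H(A_{c(f)}\mid h_f)=0\quad\text{for all } f\in E.
\]
The \emph{memory region} $\cR(G)$ is the closure of the set of vectors $M=(M_v)$ for which, for some $F$, some valid assignment has $H(h_v)\le M_vF$ for all $v$. Concatenating codes shows that $\cR(G)$ is convex, and that it makes no difference to require $F\to\infty$ as in \cite{gdsp}. Let $M^*(G)$ be the minimum of $\sum_vM_v$ over $\cR(G)$. For $w\ge0$, let $\mu_w(G)$ be the infimum of $w\cdot M$ over $\cR(G)$.

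If $G$ has only one color, then (cf.\ \cite[Prop.~3]{gdsp})
\begin{equation}
\cR(G)=\Big\{M\ge0:\ \sum_{v\in f}M_v\ge1\text{ for all }f\in E\Big\}.
\label{eq:onefile}
\end{equation}
The inequalities are clearly necessary. To achieve a rational point with denominator $D$, view the file as $D$ symbols of a large extension field, apply a Reed--Solomon code of dimension $D$, and give each $v$ its own $DM_v$ coded symbols.

Now fix a partition of $\cN$ into nonempty classes $\cN_1,\dots,\cN_L$. Let $G_\ell$ have vertex set $\cV$ and the hyper-edges with colors in $\cN_\ell$. Superposition achieves the region
\[
\hat\cR(G)=\cR(G_1)+\dots+\cR(G_L)\subseteq\cR(G).
\]
Its least total memory is $\hat M(G)=\sum_\ell M^*(G_\ell)$, which is the total returned by \cite[Algorithm~1]{gdsp}. A vector $M\ge0$ belongs to $\hat\cR(G)$ if and only if
\begin{equation}
w\cdot M\ge\sum_{\ell=1}^L\mu_w(G_\ell)
\label{eq:support}
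\end{equation}
for all positive integer vectors $w$. Indeed, $\hat\cR(G)$ is closed, convex and stable under increasing coordinates, so a point outside it violates \eqref{eq:support} for some real $w\ge0$. The right side is nondecreasing in $w$. We may therefore increase $w$ slightly to a positive rational vector and rescale.

\begin{definition}[Smoothly Colored Hyper-graphs]
\label{def:smooth}
Let $\cV$ be partitioned into clusters $\cV_1,\dots,\cV_L$. We call $G$ \emph{smoothly colored} if, for every $k$, each hyper-edge with color in $\cN_k$ has at most one vertex outside $\cV_k$. Its vertices in $\cV_k$ are its \emph{hosts}, and the remaining vertex, if any, is its \emph{guest}. It is a \emph{cross} hyper-edge if it has a guest, and an \emph{inner} hyper-edge otherwise.

Let $\cF_{k,j}$ be the set of vertices of $\cV_j$ that lie in a cross hyper-edge with color in $\cN_k$. The \emph{cluster digraph} has an arc $k\to j$ whenever $k\ne j$ and $\cF_{k,j}\ne\varnothing$. This arc is \emph{clean} if $\cF_{k,j}\cap\cF_{j,j}=\varnothing$.
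\end{definition}

For graphs, smoothness and the sets $\cF_{k,j}$ are exactly those of \cite{gdsp}. We consider two conditions.
\begin{itemize}
\item[(C1)] Every cluster $k$ with an outgoing arc has $|\cN_k|=1$.
\item[(C2)] Every directed cycle of the cluster digraph contains at least two clean arcs.
\end{itemize}

\begin{theorem}
\label{thm:main}
Let $G$ be a smoothly colored hyper-graph.

(a) If (C1) and (C2) hold, then $\cR(G)=\hat\cR(G)$. In particular, $M^*(G)=\hat M(G)$.

(b) If (C1) or (C2) fails, then one can add a path to $G$, as a new component, so that the resulting hyper-graph $G'$ is smoothly colored with the same classes, arcs and clean arcs, and $M^*(G')<\hat M(G')$.
\end{theorem}

Under the hypotheses of \cite[Thm.~1]{gdsp}, all classes are singletons and all arcs are clean. Under those of \cite[Thm.~2]{gdsp}, the only possible arc is $1\to2$, and $|\cN_1|=1$. Part (a) thus contains both. It also covers every acyclic cluster digraph satisfying (C1), however the sets $\cF_{k,j}$ overlap.

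The proof rests on three propositions that hold for all colorings. The \emph{incidence graph} of a hyper-graph is the bipartite graph joining each hyper-edge to its vertices. Connectivity, components and cycles refer to this graph, and a \emph{hyper-tree} is a hyper-graph whose incidence graph is a tree. We identify a set of hyper-edges with the hyper-graph it spans. A \emph{homomorphism} $\varphi:U\to G$ is a map of vertices that takes each hyper-edge bijectively to a hyper-edge of the same color. A valid assignment on $G$ then gives one on $U$, by $h_x=h_{\varphi(x)}$.

\begin{definition}
A colored hyper-graph is \emph{proper} if hyper-edges of the same color are disjoint. It is \emph{centered} if in every nonempty connected set of hyper-edges some color occurs exactly once. An \emph{obstruction} is a proper hyper-tree, with at least one hyper-edge, in which no color occurs exactly once.
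\end{definition}

\begin{proposition}
\label{prop:unfold}
Let $w$ be a positive integer vector, and let $G^c$ retain the hyper-edges of $G$ of color $c$. There are an integer $D\ge1$, a proper hyper-graph $U$ and a homomorphism $U\to G$ such that each $v$ has exactly $Dw_v$ preimages and
\[
|E(U)|=D\sum_c\mu_w(G^c).
\]
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:onefile} and LP duality, for each $c$ there are rationals $y_f\ge0$, $f\in E(G^c)$, with sum $\mu_w(G^c)$ and with $\sum_{f\in E(G^c):\,v\in f}y_f\le w_v$ for all $v$. Let $D$ be a common denominator of all the $y_f$. Make $Dw_v$ copies of each vertex $v$ and $Dy_f$ copies of each hyper-edge $f$. Give each copy of $f$ one copy of every $v\in f$. The inequalities allow us to do so without using a vertex copy twice for the same color.
\end{IEEEproof}

We call $U$ an \emph{unfolding} of $G$ for $w$.

\begin{proposition}
\label{prop:entropy}
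Let $Q$ be connected and centered, and let $C$ be the set of colors occurring in it. Every valid assignment on $Q$ satisfies
\[
\sum_{x\in\cV(Q)}H(h_x)\ge F|E(Q)|+H(h_{\cV(Q)}\mid A_C).
\]
\end{proposition}
\begin{IEEEproof}
We use induction on $|E(Q)|$. A single vertex with no hyper-edge gives equality. Otherwise, delete a hyper-edge whose color $c$ occurs once, keeping all vertices. The resulting components $Q_i$ are centered and have color sets $C_i\subseteq C\setminus\{c\}$. Since $h_{\cV(Q)}$ determines $A_c$,
\begin{align*}
\sum_iH(h_{\cV(Q_i)}\mid A_{C_i})&\ge H(h_{\cV(Q)}\mid A_{C\setminus\{c\}})\\
&=F+H(h_{\cV(Q)}\mid A_C).
\end{align*}
Combine this with the induction hypothesis for the $Q_i$.
\end{IEEEproof}

\begin{proposition}
\label{prop:code}
An obstruction $T$ with $n$ hyper-edges has $M^*(T)\le n-1$.
\end{proposition}
\begin{IEEEproof}
Choose nonzero $\lambda_f\in\mathbb F_q$ that sum to zero over the hyper-edges of each color. This can be done with pairs $1,-1$ and, if necessary, one triple $1,1,-2$. Put $Y_f=\lambda_fA_{c(f)}$, so that $\sum_fY_f=0$.

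For $v\in f$, delete $v$ from the incidence tree, and let $X_{v,f}$ be the sum of $Y_g$ over the hyper-edges $g$ in the component of $f$. Then $\sum_{f\ni v}X_{v,f}=0$. Vertex $v$ can therefore produce all its $X_{v,f}$ by storing $\deg(v)-1$ of them.

A hyper-edge $g\ne f$ contributes to $X_{v,f}$ for every $v\in f$ except the one on the path from $f$ to $g$. Hence
\[
\sum_{v\in f}X_{v,f}=|f|\,Y_f+(|f|-1)\sum_{g\ne f}Y_g=Y_f,
\]
and the assignment is valid. The incidence tree has $\sum_v\deg(v)=|\cV(T)|+n-1$ edges, so the total memory is $n-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(a) Let $\cO$ be the set of clusters with an outgoing arc, and call the other clusters \emph{sinks}. By (C1) we may identify each $k\in\cO$ with its single color. Fix a valid assignment on $G$ and a positive integer vector $w$. Delete the hyper-edges whose colors are not in $\cO$, keeping all vertices, and let $U$ be an unfolding of the result for $w$. The vertices of $U$ inherit clusters and stored functions from $G$.

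\emph{Step 1: the shape of $U$.} Since $U$ is proper, each of its vertices is a host of at most one hyper-edge. A vertex in a sink is a host of none. Let $Q$ be a connected sub-hyper-graph of $U$. Suppose that it has $i$ inner hyper-edges, and $z$ vertices that host no hyper-edge of $Q$. Counting hosts gives
\[
|\cV(Q)|-z=\sum_{f\in E(Q)}(|f|-1)+i.
\]
The cycle rank of the incidence graph of $Q$ is $\beta=\sum_f|f|-|\cV(Q)|-|E(Q)|+1\ge0$. Therefore
\begin{equation}
z+i+\beta=1.
\label{eq:count}
\end{equation}

\emph{Step 2: $U$ is centered.} Suppose that no color occurs exactly once in a nonempty connected set $Q$ of hyper-edges, and let $C$ be the set of its colors. Call a cross hyper-edge $f$ of $Q$ \emph{chained} if its guest hosts a cross hyper-edge $f'$ of $Q$. In that case $c(f)\to c(f')$ is an arc within $C$. It is not clean, as the image of the guest in $G$ shows.

Assume first that $i=0$. By \eqref{eq:count}, at most one vertex of $Q$ hosts nothing, and this vertex lies in at most one hyper-edge of each color. So every color in $C$ has a chained hyper-edge. Following the corresponding arcs, we find a directed cycle with no clean arc, contrary to (C2).

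Assume next that $i=1$, so that $z=0$. Let $f_0$ be the inner hyper-edge and $j$ its color. Every color in $C$ occurs at least twice, so it occurs on a cross hyper-edge $f$. Either $f$ is chained, or its guest hosts $f_0$, in which case $c(f)\to j$ is an arc. Thus every color in $C$ has an outgoing arc within $C$ that is not clean or ends at $j$. Following such arcs, we find a simple directed cycle. It enters $j$ at most once, so it has at most one clean arc. This again contradicts (C2).

\emph{Step 3: summation.} Let $W(Q)$ be the set of vertices of a component $Q$ of $U$ that lie in sinks. By \eqref{eq:count}, $|W(Q)|\le1$. Proposition \ref{prop:entropy} therefore gives, with $\gamma=1$,
\begin{equation}
\sum_{x\in\cV(Q)}\!\!H(h_x)\ge\gamma F|E(Q)|+\!\!\sum_{x\in W(Q)}\!\!H(h_x\mid A_\cO).
\label{eq:component}
\end{equation}
Sum over all components, including isolated vertices, and divide by $D$:
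\begin{align*}
\sum_vw_vH(h_v)\ge{}&\gamma F\sum_{k\in\cO}\mu_w(G_k)\\
&+\sum_{j\notin\cO}\sum_{v\in\cV_j}w_vH(h_v\mid A_\cO).
\end{align*}
If $j$ is a sink, then all hyper-edges of $G_j$ lie inside $\cV_j$. For every fixed value of $A_{\cN\setminus\cN_j}$, the functions $h_v$, $v\in\cV_j$, with empty memories elsewhere, form a valid assignment on $G_j$. Averaging over that value yields
\[
\sum_{v\in\cV_j}w_vH(h_v\mid A_{\cN\setminus\cN_j})\ge F\mu_w(G_j).
\]
Since $H(h_v\mid A_\cO)\ge H(h_v\mid A_{\cN\setminus\cN_j})$ and $\gamma\le1$, we obtain
\begin{equation}
\sum_vw_vH(h_v)\ge\gamma F\sum_{\ell=1}^L\mu_w(G_\ell).
\label{eq:final}
\end{equation}
By \eqref{eq:support}, this proves (a).

(b) Both $M^*$ and $\hat M$ are additive over components, and $M^*\le\hat M$ always holds. It suffices to find a path with $M^*<\hat M$ that creates no new arc and leaves every clean arc clean.

Suppose that $k\to j$ is an arc and that $\cN_k$ contains distinct colors $a,b$. Pick $c\in\cN_j$. Take the path $x_0,\dots,x_6$ with colors $a,c,b,a,c,b$, and put $x_0,x_3,x_6$ in $\cV_k$ and the other vertices in $\cV_j$. The path uses only the arc $k\to j$, and none of its guests hosts a cross edge. It is an obstruction, so $M^*\le5$. Its edges with colors in $\cN_k$ form three paths, colored $(a)$, $(b,a)$ and $(b)$, and its two edges of color $c$ are disjoint. Proposition \ref{prop:entropy} gives $\hat M\ge4+2=6$.

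Suppose instead that $k_1\to\dots\to k_m\to k_1$ is a simple cycle in which no arc is clean, except possibly $k_m\to k_1$. Pick $c_s\in\cN_{k_s}$. Take the path
\[
x_1,\dots,x_m,\ u,\ v,\ y_m,\dots,y_2,
\]
where $x_s,y_s\in\cV_{k_s}$ and $u,v\in\cV_{k_1}$, and color its edges
\[
c_1,\dots,c_m,\ c_1,\ c_m,\dots,c_2.
\]
It uses only arcs of the cycle. Its guests for the arc $k_m\to k_1$ are $u$ and $v$, which host no cross edge. Each color occurs on exactly two edges, and these are disjoint. So $\hat M=2m$, while $M^*\le2m-1$ by Proposition \ref{prop:code}.
\end{IEEEproof}

Part (b) shows that coding across clusters can help when (C2) fails. One might expect the gain to grow without bound with the number of clusters. The next theorem shows that it does not.

\begin{theorem}
\label{thm:gap}
Let $G$ be a smoothly colored hyper-graph satisfying (C1). If $M\in\cR(G)$, then $\frac{e}{e-1}M\in\hat\cR(G)$. In particular,
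\[
\hat M(G)\le\frac{e}{e-1}\,M^*(G).
\]
No smaller constant works for all $L$, even for ordinary trees with one file per cluster.
\end{theorem}

An unfolding need no longer be centered, so we look for a large centered part of it. Put $\alpha=1-1/e=\int_0^1e^{-t}dt$.

\begin{proposition}
\label{prop:forest}
Every proper hyper-tree $T$ has a centered set of at least $\alpha|E(T)|$ hyper-edges.
\end{proposition}
\begin{IEEEproof}
We may assume that $\cN$ contains a color not used in $T$. Root $T$ at a vertex. The vertex of a hyper-edge closest to the root is its \emph{top}, and its other vertices are its \emph{children}. Let $E_v$ be the set of hyper-edges with top $v$. They have distinct colors. Let $T_v$ be the part of $T$ that hangs from $v$, and let $n_v=|E(T_v)|$.

For sets $S\subseteq\cN$, we make three definitions, recursively from the leaves upward.
\begin{itemize}
\item A hyper-edge $f$ is \emph{ready} for $S$ if $S\setminus\{c(f)\}$ suffices for every child of $f$.
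\item An \emph{$S$-schedule} at $v$ is a sequence $f_1,\dots,f_m$ of distinct members of $E_v$, with colors in $S$, such that each $f_i$ is ready for $S\setminus\{c(f_{i+1}),\dots,c(f_m)\}$. Let $m_v(S)\ge0$ be the greatest length of an $S$-schedule, and put $m_v=m_v(\cN)$.
\item The set $S$ \emph{suffices} for $v$ if $m_v(S)=m_v$.
\end{itemize}
By induction, all three properties are preserved when $S$ is enlarged. Let $g_v$ be the sum of $m_u$ over the vertices $u$ of $T_v$.

\emph{Claim 1. If $S$ suffices for $v$, then $T_v$ has a centered set of $g_v$ hyper-edges in which the component of $v$ uses only colors from $S$.}

Take an $S$-schedule $f_1,\dots,f_m$ with $m=m_v$. Apply the claim inductively to each child of $f_i$, with the set $S\setminus\{c(f_i),\dots,c(f_m)\}$. Apply it to the children of the other members of $E_v$ with the set $\cN$. Take the union of the resulting sets and add $f_1,\dots,f_m$. This gives $g_v$ hyper-edges, and the component of $v$ has its colors in $S$.

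Let $Q$ be a nonempty connected subset of the union. If $Q$ contains no $f_i$, then it lies below a single child and has a unique color by induction. Otherwise, let $i$ be the largest index with $f_i\in Q$. Every other member of $Q$ is either some $f_j$ with $j<i$, or lies in the component chosen for a child of some $f_j$ with $j\le i$. None of these has color $c(f_i)$. This proves Claim 1.

Let $\tau_d$, $d\in\cN$, be independent and uniform on $[0,1]$, and put $S_t=\{d:\tau_d<t\}$.

\emph{Claim 2. Let $c$ be a color that does not occur in $E_v$, and let $p(t)$ be the probability that $S_t\setminus\{c\}$ does not suffice for $v$. Then}
\[
g_v-\alpha n_v\ge\int_0^1e^{-t}p(t)\,dt.
\]

We use induction again. If $E_v$ is empty, both sides vanish. Let $f\in E_v$. As $T$ is proper, $c(f)$ does not occur in $E_x$ for any child $x$ of $f$. The induction hypothesis for these children, with the color $c(f)$, and the union bound give
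\begin{align*}
&\sum_{x\text{ child of }f}(g_x-\alpha n_x)\\
&\qquad\ge\alpha-\int_0^1e^{-t}\Pr[f\text{ is ready for }S_t]\,dt.
\end{align*}
Let $a(t)$ and $b(t)$ be the expected numbers of members of $E_v$ that are ready for $S_t\cup\{c\}$ and for $S_t\setminus\{c\}$, respectively. Then $a\ge b$, and the expected number ready for $S_t$ is $b+t(a-b)$. Summing over $f\in E_v$, we get
\begin{equation}
g_v-\alpha n_v\ge m_v-\int_0^1e^{-t}\big(b+t(a-b)\big)\,dt.
\label{eq:credit}
\end{equation}

We bound the integral by building two schedules. Write $\tau(f)=\tau_{c(f)}$. First list, in increasing order of $\tau(f)$, those $f\in E_v$ that are ready for $S_{\tau(f)}\cup\{c\}$. This set contains no color of a later hyper-edge, because $c$ does not occur in $E_v$. Hence the list is an $\cN$-schedule. Whether $f$ is ready for a set does not depend on whether that set contains $c(f)$. Conditioning on $\tau(f)$ for each $f$ thus shows that the expected length of the list is $\int_0^1a$. So
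\begin{equation}
\int_0^1a(s)\,ds\le m_v.
\label{eq:a}
\end{equation}
In the same way, the $f\in E_v$ with $\tau(f)<t$ that are ready for $S_{\tau(f)}\setminus\{c\}$ form an $(S_t\setminus\{c\})$-schedule. Its length is at most $m_v$, and at most $m_v-1$ when $S_t\setminus\{c\}$ does not suffice. So
\begin{equation}
B(t):=\int_0^tb(s)\,ds\le m_v-p(t).
\label{eq:b}
\end{equation}
Now integrate $e^{-t}b$ by parts, use $te^{-t}\le1/e$ and $a\ge b$, and apply \eqref{eq:a} and \eqref{eq:b}:
\begin{align*}
&\int_0^1e^{-t}\big(b+t(a-b)\big)\,dt\\
&\quad\le\frac{B(1)}e+\int_0^1e^{-t}B\,dt+\frac1e\Big(\int_0^1a\,dt-B(1)\Big)\\
&\quad\le\frac{m_v}e+\alpha m_v-\int_0^1e^{-t}p\,dt.
\end{align*}
Since $1/e+\alpha=1$, substituting into \eqref{eq:credit} proves Claim 2.

At the root $v$, Claim 2 with the unused color gives $g_v\ge\alpha|E(T)|$. Claim 1 with $S=\cN$ completes the proof.
\end{IEEEproof}

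\begin{IEEEproof}[Proof of Theorem \ref{thm:gap}]
Take $U$ as in the proof of Theorem \ref{thm:main}. Neither Step 1 nor the passage from \eqref{eq:component} to \eqref{eq:final} used (C2). For the upper bound it is therefore enough to prove \eqref{eq:component} with $\gamma=\alpha$ for each component $Q$. By \eqref{eq:count}, its cycle rank $\beta$ is $0$ or $1$.

Let $\beta=0$. Keep all vertices of $Q$, and only the hyper-edges supplied by Proposition \ref{prop:forest}. Apply Proposition \ref{prop:entropy} to every resulting component and add the inequalities. Retain the conditional entropy term only for the component containing the vertex of $W(Q)$, if there is one. This gives \eqref{eq:component}.

Let $\beta=1$, so that $W(Q)=\varnothing$. Choose an incidence $x\in f$ on the cycle, and replace $x$ in $f$ by a new vertex $x'$. The result is a proper hyper-tree. Take $s$ copies of it, and identify $x'$ in each copy but the last with $x$ in the next. We obtain a proper hyper-tree with $s|E(Q)|$ hyper-edges and a homomorphism to $Q$, under which $x$ has $s+1$ preimages and every other vertex has $s$. Propositions \ref{prop:entropy} and \ref{prop:forest} give
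\[
H(h_x)+s\sum_{y\in\cV(Q)}H(h_y)\ge\alpha Fs|E(Q)|.
\]
Dividing by $s$ and letting $s\to\infty$ gives \eqref{eq:component}.

It remains to show that the constant is tight. Let $N=L$ and $\cN_\ell=\{\ell\}$. The vertices of our example are the sequences $(c_1,\dots,c_k)$ of distinct colors, $0\le k\le L$. For $k\ge1$, put this vertex in $\cV_{c_k}$ and join it to $(c_1,\dots,c_{k-1})$ by an edge of color $c_k$. Put the empty sequence in $\cV_1$. This is a smoothly colored, proper tree with $n=L!\sum_{j=0}^L1/j!$ vertices, so $\hat M=n-1$.

Now let $(c_1,\dots,c_k)$ store the sum of the files $A_c$ with $c\notin\{c_1,\dots,c_k\}$. Each edge recovers its file by a subtraction, and the $L!$ sequences of length $L$ store nothing. Hence
\[
\frac{\hat M}{M^*}\ge\frac{n-1}{n-L!},
\]
and the right side tends to $e/(e-1)$ as $L\to\infty$.
\end{IEEEproof}

For $L=2,3,4$ the last bound is already $4/3$, $3/2$ and $64/41$.

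The restriction to one guest in Definition \ref{def:smooth} is needed for a constant factor. Consider the hypercube whose vertices are the subsets $S\subseteq\cN$, with an edge of color $c$ between $S$ and $S\cup\{c\}$ for $c\notin S$. Coding each file separately costs $N2^{N-1}$. The Hadamard code $h_S=\sum_{c\in S}A_c$ costs $2^N-1$. Now add to each edge of color $c$ a new private vertex in $\cV_c$, and place the old vertices in arbitrary clusters. Neither cost changes, and every hyper-edge has at most two vertices outside the cluster of its color. The ratio of the two costs exceeds $N/2$.

\section{Hyper-graphs with Arbitrary Colorings}
\label{sec:arbitrary}

In this section the coloring need not be smooth, and each file forms its own class. A hypothesis such as that of \cite[Thm.~1]{gdsp} sorts the servers into types and says which types may be joined in which colors. We determine all hypotheses of this form that make superposition optimal.

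A \emph{pattern} $P$ consists of a finite set of types and a finite list of permitted pairs, each made of a multiset of types and a color. A hyper-graph \emph{fits} $P$ if its vertices can be given types so that every hyper-edge yields a permitted pair.

\begin{theorem}
\label{thm:pattern}
Let each file form its own class. For a pattern $P$, the following are equivalent.
\begin{itemize}
\item[(i)] No obstruction fits $P$.
\item[(ii)] $\cR(G)=\hat\cR(G)$ for every hyper-graph $G$ that fits $P$.
\item[(iii)] $M^*(G)=\hat M(G)$ for every hyper-tree $G$ that fits $P$.
\end{itemize}
If the multisets in $P$ have size at most $r$, it suffices in (i) to test obstructions with at most $1+\sum_{j=0}^{N-1}r^j$ hyper-edges.
\end{theorem}
\begin{IEEEproof}
Assume (i). Let $G$ fit $P$, and let $U$ be an unfolding of $G$ for $w$. Then $U$ fits $P$. Suppose that $U$ has a nonempty connected set of hyper-edges in which no color occurs exactly once. Take a spanning tree of its incidence graph. For each incidence $x\in f$ outside this tree, replace $x$ in $f$ by a new vertex of the same type. The result is an obstruction that fits $P$, a contradiction. So $U$ is centered. Summing Proposition \ref{prop:entropy} over its components and dividing by $D$ gives \eqref{eq:support} for all $M\in\cR(G)$. This proves (ii).

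Clearly (ii) implies (iii). An obstruction with $n$ hyper-edges is proper, so it has $\hat M=n$. By Proposition \ref{prop:code}, (iii) implies (i).

For the last assertion, take an obstruction that fits $P$ and has as few hyper-edges as possible. Root it and remove a deepest hyper-edge. The remaining hyper-edges are connected, and they are centered by minimality. In a connected centered set, deleting a hyper-edge of unique color leaves at most $r$ components, each with fewer colors. By induction, such a set with at most $N$ colors has at most $\sum_{j=0}^{N-1}r^j$ members.
\end{IEEEproof}

For graphs with two files, the only obstruction to be tested is the path colored $1,2,1,2$. For hyper-trees we can decide each instance on its own.

\begin{corollary}
Let $G$ be an arbitrarily colored hyper-tree whose hyper-edges have at least two vertices, and let each file form its own class. Then $\frac e{e-1}\cR(G)\subseteq\hat\cR(G)$. Moreover, $\cR(G)=\hat\cR(G)$ if and only if $G$ contains no obstruction.
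\end{corollary}
\begin{IEEEproof}
Let $U$ be an unfolding of $G$. As $U$ is proper, the induced map of incidence graphs is injective on each neighborhood. It therefore takes paths to non-backtracking walks, which in a tree are paths. So every component of $U$ is isomorphic to a sub-hyper-tree of $G$. Propositions \ref{prop:entropy} and \ref{prop:forest}, together with \eqref{eq:support}, give the inclusion. If $G$ contains no obstruction, then $U$ is centered, and Proposition \ref{prop:entropy} gives equality of the regions.

Conversely, let $G$ contain an obstruction $T$ with $n$ hyper-edges. Since $G$ has no cycle, every other hyper-edge has a vertex outside $T$. Store all files at every vertex outside $T$, and use Proposition \ref{prop:code} on $T$. The memories on $T$ sum to at most $n-1$, whereas they sum to at least $n$ at every point of $\hat\cR(G)$.
\end{IEEEproof}

\section{Conclusion and Future Work}

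The conditions of Theorems \ref{thm:main} and \ref{thm:pattern} are necessary and sufficient for the family of all hyper-graphs with given cluster data or a given pattern. They are not necessary for an individual hyper-graph. For example, if two users with different files share the same two servers, then superposition is optimal, although the path colored $1,2,1,2$ maps to this instance. A characterization of individual hyper-graphs with cycles remains open. It would also be interesting to find the exact worst-case loss for each fixed number of clusters, and to learn whether the loss stays bounded when (C1) is dropped.

\end{document}
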